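# The Limits of Criminal Property Rights among Forward-Looking Groups: Lower Bounds on Activity and Violence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campana, Giovannetti, Pin and Rozzi (2025) find that organized crime groups (OCGs) divide a city peacefully once their frequency of activity $\eta$ exceeds the revenue gap between the best and worst areas, measured in collision costs. Their OCGs maximize the return from the current trip. We study how far this result extends to $N$ OCGs that discount future trips by a factor $\beta$. With revenues $u_1>\dots>u_N$ and collision cost $c$, the deciding quantity is
$$\Phi=\sum_{k=1}^{N-1}\frac{u_k-u_{k+1}}{(1-\beta)\eta+\beta(N-k)}.$$
If $(1-32N^2/\eta)\Phi>c$, no Nash equilibrium gives each OCG a permanent area, and every Nash equilibrium has a positive long-run rate of violence. If $\Phi\le(1-8N/\eta)c$ and past trips are publicly observed, we construct a Nash equilibrium with permanent areas and no violence. The two conditions meet as $\eta$ grows, uniformly in $\beta$ and the revenues. In particular, whenever $u_1-u_N>(N-1)c$, the activity threshold diverges like $1/(1-\beta)$, whatever punishments the OCGs use.

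**Keywords:** Criminal property rights | Territorial violence | Shadow of the future | Stochastic games

## 1 Introduction

Where no court protects possession, an owner is safe only while rivals find an attack unprofitable. Their calculation depends on the chance that the attack succeeds and on how long they can keep what they take. In urban drug markets the two are linked, because the constant presence that shields an owner also shields whoever replaces it.

Campana et al. (2025), henceforth CGPR, model the first part of this calculation to explain patterns of organized crime in Merseyside. Their OCGs enter a city at rate $\eta$, search for a vacant area, and pay $c$ for each occupied area they step into. With three OCGs and three areas, each OCG keeps to one area and violence disappears when $\eta>(u_1-u_3)/c$. Simulations extend the analysis to ten OCGs. These OCGs rank areas by the return from the current trip. One might expect foresight to improve the threshold, since forward-looking OCGs can be deterred by retaliation.

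In this paper, we prove a lower bound that applies to every scheme of retaliation and any number of OCGs. We retain two features of the original model: nobody sees a rival leave an area, and there are no side payments. When $\eta$ is large relative to $N^2$, property rights over all areas require $\Phi\le c$, up to a relative error of order $N^2/\eta$. When past trips are public, a simple punishment attains this bound up to the same order of error. At $\beta=0$, the inequality $\Phi\le c$ is the threshold of CGPR. At $\beta=1$, it does not involve $\eta$ at all.

The main insight is that frequent activity makes a raid less likely to succeed and lengthens the raider's tenure in the same proportion. For patient OCGs the two effects cancel. Where our lower bound rules out property rights, we also bound the long-run rate of violence from below in every equilibrium, including those in which OCGs take turns in the best areas. For policy, this means that activity alone does not tell us whether a criminal order is stable. The OCGs' planning horizon matters as well.

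Our work belongs to the literature on possession without institutions (Hirshleifer, 1995; Hafer, 2006) and on repeated competition for unequal resources (Hanaki et al., 2011; Chakraborti et al., 2015). The idea that a longer horizon can promote conflict is due to earlier work, including Skaperdas and Syropoulos (1996), Garfinkel and Skaperdas (2000) and McBride and Skaperdas (2014). There, winning improves future strength through the technology of conflict. Here, a winner gains no strength and cannot defend an area it has left. Its advantage comes from the difficulty of timing its absences, and we compute the size of that advantage under the harshest retaliation.

The relevant regime is one in which territories change hands about once per planning horizon. Pęski and Wiseman (2015) study this scaling for stochastic games with observed states, in contrast to the patient limit of Dutta (1995). Their theorem does not directly cover our game, where occupancy is hidden. We know of no earlier threshold for discounting OCGs in the model of CGPR.

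Section 2 illustrates the mechanism. Section 3 states the results and applies them to the city simulated by CGPR. Section 4 discusses implications and limitations. All proofs are in the Appendix.

## 2 Motivation

The following calculation is heuristic and is not used in the proofs. Take three very patient OCGs, each with its own area, and let $\eta$ be large. The owner of area 3 can raid area 1. The raid almost always costs $c$, and it succeeds with probability about $1/\eta$.

After a successful raid, both rivals may try to evict the raider. Each succeeds with probability about $1/\eta$ per trip, so the raider keeps area 1 for about $\eta/2$ trips. Only the rival in area 3 can push it back to the bottom, so it stays in one of the two best areas for about $\eta$ trips. The expected gain from one raid is therefore about
$$\frac1\eta\Big[\frac\eta2(u_1-u_2)+\eta(u_2-u_3)\Big]=\frac{u_1-u_2}{2}+(u_2-u_3).$$
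With revenues $(6,4,2)$ and $c=1$, the threshold of CGPR is $\eta=4$. Yet a patient raider expects to gain about three times what the raid costs, even at much higher frequencies.

## 3 A Theory of Property Rights with Foresight

### 3.1 The model with $N$ OCGs and $N$ areas

There are $N\ge2$ OCGs and $N$ areas, with revenues $u_1>\dots>u_N>c>0$. At time 0, OCG $i$ occupies area $i$. Each OCG has an independent *clock*: it departs from the city for its turf at rate 1, and arrives in the city again at rate $\eta$.

Each arrival is a *trip*. The OCG instantly visits areas in an order of its choice and settles in the first vacant one. Each occupied area it visits is a *collision*. If its $n$-th trip ends in area $a_n$ after $C_n$ collisions, its payoff is
$$\mathbb E\sum_{n\ge1}\beta^{n-1}(u_{a_n}-cC_n),\qquad 0<\beta<1.$$
One may read $\beta$ as the probability that a leader remains in charge for another trip.

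**Information.** Under *private information*, an OCG knows and remembers only its own clock and visits. Under *public information*, it also knows the *record* of all earlier trips: who arrived, when, and which areas they visited and settled in. Departures of rivals are never observed directly. By *any information structure*, we mean that each OCG has its private information and some part of the record. Strategies may use random devices, possibly correlated, that are independent of the clocks.

A *property-rights equilibrium* is a Nash equilibrium in which, almost surely, each OCG $i$ visits only area $i$. We write
$$d_k=u_k-u_{k+1},\qquad D_k=(1-\beta)\eta+\beta(N-k),\qquad \Phi=\sum_{k=1}^{N-1}\frac{d_k}{D_k},\qquad \overline\eta=\frac{u_1-u_N}{c}.$$
Thus $\overline\eta$ is the threshold of CGPR, written for $N$ areas.

**Equilibrium Analysis.** Our first result is the lower bound.

**Proposition 1.** *Under any information structure, if $(1-32N^2/\eta)\Phi>c$, there is no property-rights equilibrium.*

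A raider that reaches the best $k$ areas can be expelled from them only by one of the $N-k$ rivals outside them. The hazard is about $(N-k)/\eta$ per trip, so its discounted tenure is about $\eta/D_k$ trips. Multiplying by $d_k$ and by the success probability $1/\eta$, and summing over $k$, gives $\Phi$. The deviation used in the proof remembers only the last area it exploited. It remains profitable even against rivals that see everything and care only about punishing it.

The next result shows that the bound is asymptotically the best possible.

**Proposition 2.** *A property-rights equilibrium exists:*

- *(a) under public information, if $\Phi\le(1-8N/\eta)c$;*
- *(b) under any information structure, if $\eta\ge1+\overline\eta/(1-\beta)$.*

In (a), the first OCG to take another's area is pursued forever by every OCG that holds a worse area than it does. Under public information, the critical collision cost is therefore $\Phi\,(1+O(N^2/\eta))$ for $\eta$ large relative to $N^2$, with an absolute implied constant.

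**Violence Levels.** The failure of permanent ownership might leave room for other arrangements with negligible violence. Let $K(t)$ count the collisions in the city up to time $t$, and let $V=\liminf_{t\to\infty}\mathbb EK(t)/t$.

**Proposition 3.** *Under any information structure, every Nash equilibrium satisfies*
$$V\ \ge\ \frac{(1-\beta)\eta}{5(u_1-u_N)}\Big[\Big(1-\frac{32N^2}{\eta}\Big)\Phi-c\Big].$$

When the bracket is positive, whoever holds the worst area must expect to move up within its planning horizon. Areas must then change hands at a rate at least proportional to $1-\beta$. Since departures are unobserved, each transfer costs on the order of $\eta$ collisions, even when both parties want it.

**Comparative Statics.** For a given information structure, let $\eta^*$ be the infimum of the numbers $\eta_0>0$ such that a property-rights equilibrium exists for every $\eta>\eta_0$. This is the forward-looking counterpart of $\overline\eta$. It is finite by Proposition 2(b).

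**Corollary 1.** *Fix $N$ and $\beta$. Under any information structure, $\eta^*/\overline\eta\to1/(1-\beta)$ as $\overline\eta\to\infty$.*

With large revenue gaps, retaliation thus has no first-order effect on the threshold. We next fix the city and vary patience. Let
$$H=\sum_{k=1}^{N-1}\frac{d_k}{N-k}.$$
When $H>c$, let $\rho$ be the unique positive solution of $\sum_k d_k/(\rho+N-k)=c$.

**Corollary 2.** *Fix the revenues and $c$.*

- *If $H<c$ and information is public, then $\eta^*\le 8N/(1-H/c)$ for every $\beta$.*
- *If $H>c$, then under any information structure*
$$\rho\le\liminf_{\beta\to1}(1-\beta)\eta^*\le\limsup_{\beta\to1}(1-\beta)\eta^*\le\overline\eta.$$
*Under public information, the limit exists and equals $\rho$.*

Since $H\ge(u_1-u_N)/(N-1)$, the second case applies whenever $\overline\eta>N-1$. With three OCGs, this includes every city with $\overline\eta>2$. The definition of $\rho$ also gives $\overline\eta-\rho\le N-1$.

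In the second case, violence persists at arbitrarily high activity. Fix $0<r<\rho$ and let $\beta\to1$ with $\eta=r/(1-\beta)$. The lower bound in Proposition 3 then converges to
$$\frac{r}{5(u_1-u_N)}\Big[\sum_k\frac{d_k}{r+N-k}-c\Big]>0.$$

### 3.2 The city with ten areas and ten OCGs

Proposition 1 has content only for $\eta>32N^2$. When revenues are sufficiently unequal and OCGs are sufficiently patient, a separate argument covers all lower frequencies. Let $\bar u$ be the mean revenue.

**Proposition 4.** *Suppose $\bar u-u_N>c(N-1)/2$. Then $H>c$, and for every $r\in(0,\rho)$ there is $\beta_0<1$ with the following property. For $\beta>\beta_0$, under any information structure, no property-rights equilibrium exists at any $\eta\in(0,r/(1-\beta)]$.*

CGPR simulate the revenues $(173,125,100,76,63,51,42,35,29,26)$ with $c=5$, so that $\overline\eta=29.4$. Here $\bar u-u_N=46>22.5$, and direct substitution gives $22.7<\rho<23$.

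For all $\beta$ close enough to 1, this city has no property-rights equilibrium at any $\eta\le22.7/(1-\beta)$. Under public information, it has one at every $\eta\ge23/(1-\beta)$.

## 4 Discussion

Frequent activity supports property rights only relative to the horizon of those who might challenge them. For large $\eta$, the two enter mainly through the product $(1-\beta)\eta$. An intervention that lowers $\eta$ can destabilize ownership, as CGPR warn. One that shortens leaders' horizons lowers $\Phi$ when $\eta\ge N$, and can make ownership sustainable. This channel runs against the one in Castillo and Kronick (2020), where short-sighted bosses find peace harder to keep. Which dominates in a given market is an empirical question.

Foresight also makes the whole revenue distribution relevant. In $H$, the gap between the two worst areas weighs $N-1$ times as much as the gap between the two best. Many rivals can evict an intruder from a single rich area, but only one can push it back into a single poor area.

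Our results have limitations. The equilibria we construct are Nash equilibria, and we do not show that their punishments are sequentially rational. The lower bounds do apply to every refinement. Under private information, we locate the constant in Corollary 2 only within an interval of length at most $N-1$. We do not claim that the violence bound is sharp, and it vanishes as $(1-\beta)\eta\to0$. Finally, we do not exclude ownership of some areas while others are contested, which is the pattern CGPR report for Merseyside.

## Appendix: Proofs

Throughout, $\lambda=N/\eta$ and $x_a=u_a-u_N=\sum_{k\ge a}d_k$. The *top $k$* are areas $1,\dots,k$.

For a given OCG $i$, let $\tau_n$ be the time of its $n$-th trip, with $\tau_0=0$ and $a_0=i$. Let $\mathcal F_n$ contain the entire history through that trip, including hidden departures and the random devices. The city is *full* when all OCGs are in it, and trip $n$ is *full* if the city is full just after it. We repeatedly use that an OCG now in the city is on its turf at any fixed later time with probability at most $1/(1+\eta)$.

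### A.1 One cycle

**Lemma A.1.** *Let $\eta>N$, and let $\sigma$ be the departure time of $i$ between $\tau_n$ and $\tau_{n+1}$. The following hold conditionally on $\mathcal F_n$, whatever the rivals do.*

*(a) With probability at least $1-3\lambda$, the cycle is quiet, meaning that all rivals are in the city throughout $[\sigma,\tau_{n+1}]$. In that case $a_n$ is the only vacant area when $i$ arrives, and trip $n+1$ is full.*

*(b) Suppose trip $n$ is full and $m\ne a_n$. Let $G_m$ be the event that the city is full at some moment in $[\tau_n,\sigma)$, the next two clock events are the departures of $i$ and of the occupant of $m$ in either order, and the third is the arrival of $i$. Define $G'_m$ likewise, with the arrival of that occupant as the third event. Each of these events has the same probability $q$, with $(1-3\lambda)/\eta\le q\le1/\eta$. The events $G'_m$ are disjoint.*

*(c) If trip $n$ is full and $a_n\le k<N$, the top $k$ are all occupied when $i$ next arrives with probability at most $(N-k)/(\eta-N)$.*

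*Proof.* (a) Let $p_T$ and $p_C$ be the probabilities that a rival is on its turf at $\sigma$, starting from the turf and from the city. Conditioning on the first event gives $p_C=p_T/2$ and $p_T=(1+\eta p_C)/(1+\eta)$, so $p_T=2/(2+\eta)$. A rival in the city at $\sigma$ departs before $\tau_{n+1}$ with probability $1/(1+\eta)$. A union bound over rivals gives the claim.

(b) Let $Z_t$ be the number of rivals on their turfs. As $\sigma$ has hazard 1,
$$\pi:=\Pr(Z_\sigma=0)=\mathbb E\int_{\tau_n}^\sigma\mathbf 1\{Z_t=0\}\,dt,\qquad \pi\ge1-\lambda.$$
Thus $\pi$ is both the probability that $i$ leaves a full city and the expected number of times before $\sigma$ that the occupant of $m$ does so. In either case, the required second and third events have probabilities $1/(\eta+N-1)$ and $\eta/(2\eta+N-2)$. At most one such sequence occurs in a cycle, since it must contain the departure of $i$. This gives disjointness and
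$$q=\frac{2\pi\eta}{(\eta+N-1)(2\eta+N-2)},$$
which satisfies the stated bounds.

(c) While $Z_t\ge1$, its drift is at most $-(\eta-N)$. From $z$, it therefore reaches 0 in expected time at most $z/(\eta-N)$. Before $\sigma$, every area is occupied whenever $Z_t=0$.

A given area is vacated at rate at most 1. The probability that it is vacant just before $\sigma$ equals its expected vacant time in $[\tau_n,\sigma)$, which is at most
$$\mathbb E\int_{\tau_n}^\sigma\frac{Z_t+1}{\eta-N}\,dt\le\frac{1+\lambda}{\eta-N}.$$

Let $Y$ count the vacant areas outside the top $k$ at $\sigma$. Select the $N-k-Y$ rivals occupying areas outside the top $k$, together with $Y$ of the rivals on their turfs. If no selected rival arrives before $i$ does, at most $k-1$ rivals can then be in the top $k$.

A selected rival arrives before $i$ with probability $1/2$ if it is on its turf, and with probability $1/(2+2\eta)$ otherwise. The probability in question is thus at most
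$$\frac{N-k}{2\eta}+\frac{\mathbb EY}{2}\le\frac{N-k}{2}\Big(\frac1\eta+\frac{1+\lambda}{\eta-N}\Big)=\frac{N-k}{\eta-N}.\qquad\blacksquare$$

### A.2 The cost of changing hands

We keep track of *titles*, which are only an accounting device. Initially, OCG $i$ holds the title to area $i$. When an OCG settles in an area titled to another, called the *victim*, the two swap titles. We call this an *exchange*. By induction, each OCG in the city occupies its titled area. Hence victims are always on their turfs, and an arriving OCG's titled area is always vacant.

A victim is *displaced* until its next arrival. A *seizure* is an exchange whose victim was not already displaced. Titles and displacement can be read from the record. Let $X(t)$ and $S(t)$ count exchanges and seizures up to time $t$.

**Lemma A.2.** *Let $\eta>1$. Under any information structure and any strategies:*

*(a) The probability that $i$ makes a seizure on trip $n$ is at most $\mathbb EC_n/(\eta-1)$. Also, $\mathbb ES(t)\le\mathbb EK(t)/(\eta-1)$.*

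*(b) $\mathbb EX(t)\le\big(2+\frac N{\eta-1}\big)\mathbb ES(t)$.*

*Proof.* (a) Fix an OCG $\ell$ and a trip number, possibly 0. Say this trip occurs at time $s_0$ and ends in area $m$. Let $A$ and $B$ be the lengths of the ensuing stays of $\ell$ in the city and on its turf. Condition on the random devices, on all other clocks, and on the clock of $\ell$ up to $s_0$. This determines a *reference history* in which $\ell$ never leaves $m$. Since departures are unobserved, the actual record agrees with the reference record until $\ell$ is displaced or arrives again.

Consider a reference visit to $m$ at time $s_0+s$. It is an actual collision with this stay of $\ell$ if $A>s$, which has probability $e^{-s}$. A seizure from $\ell$ before its next trip must occur at one of these reference visits, and requires $A<s<A+B$. Now
$$\Pr(A<s<A+B)=\frac{e^{-s}-e^{-\eta s}}{\eta-1}\le\frac{\Pr(A>s)}{\eta-1}.\tag{1}$$
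Sum over the reference visits made on trip $n$ of $i$, or over those made by time $t$. Then take expectations and sum over $\ell$ and its trips. No collision is counted twice, which proves (a).

(b) An exchange that is not a seizure has a displaced victim. It therefore occurs either at the arrival of a displaced OCG, or at the arrival of an undisplaced OCG while another is displaced. There are at most $S(t)$ arrivals of the first kind.

For the second kind, use the same conditioning. By (1), $\ell$ arrives undisplaced at $s_0+s$ with density at most $\frac{\eta}{\eta-1}\Pr(A>s)$. Both in that case and on $\{A>s\}$, the earlier record is the reference record. Summing over $\ell$ and its trips, the expected number of these arrivals is at most $\frac{N\eta}{\eta-1}$ times the expected time in $[0,t]$ during which someone is displaced. Each displacement has mean length $1/\eta$, so that time is at most $\mathbb ES(t)/\eta$. Adding the seizures themselves gives (b). $\blacksquare$

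### A.3 The lower bounds

In this subsection, assume $(1-32N\lambda)\Phi>c$. Then $\eta>32N^2$ and every $D_k\ge1$. Put $\delta=(\Phi-c)/2$, and call area $a$ *good* if $x_a>\delta$. Area 1 is good because $x_1\ge\Phi$, and area $N$ is not.

The *raiding rule* depends on the last area $a$ that the OCG exploited. If $a$ is good, it visits $a$ first. Otherwise, it visits area 1 first and $a$ second. In both cases it continues through the remaining areas from best to worst.

**Lemma A.3.** *If $a_n=N$ and $i$ follows the raiding rule after trip $n$, then, whatever the rivals do,*
$$\mathbb E\Big[\sum_{j>n}\beta^{j-n-1}(x_{a_j}-cC_j)\,\Big|\,\mathcal F_n\Big]\ge\frac{\delta-14N\lambda\Phi}{1-\beta}-\Phi\,\mathbf 1\{\text{trip $n$ is not full}\}.$$

*Proof.* Let $y_a=\max\{x_a-\delta,0\}$ and $w_k=(y_k-y_{k+1})/D_k\ge0$. The numbers $d_k-(y_k-y_{k+1})$ are nonnegative and sum to $\delta$. Hence
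$$c+\delta=\Phi-\delta\le\sum_kw_k\le\Phi.$$
Define
$$W_a=\eta\sum_{k\ge a}w_k,\qquad Q_a=\sum_{k\ge a}(\eta-N+k)w_k.$$
Then $W_a-\beta Q_a=y_a$ and $0\le Q_a\le W_a\le\eta\Phi$. Both $W_a$ and $Q_a$ vanish if $a$ is not good.

For $j\ge n$ and $a=a_j$, we bound $\mathbb E[W_{a_{j+1}}\mid\mathcal F_j]$ from below in four cases.

1. *Area $a$ is good and trip $j$ is full.* For each $k\ge a$, the rule ends in the top $k$ whenever one of them is vacant. Lemma A.1(c) gives the bound $\sum_{k\ge a}\eta w_k\big(1-\frac{N-k}{\eta-N}\big)\ge Q_a-2N\lambda\Phi$.
2. *Area $a$ is good and trip $j$ is not full.* Lemma A.1(a) gives $(1-3\lambda)W_a\ge Q_a-3N\Phi$.
3. *Area $a$ is not good and trip $j$ is full.* On $G_1$ the rule ends in area 1. Lemma A.1(b) gives $qW_1\ge c+\delta-3\lambda\Phi\ge c+\delta-2N\lambda\Phi$.
4. *Area $a$ is not good and trip $j$ is not full.* We use $0\ge c+\delta-\Phi$.

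Let $s_j=\mathbf 1\{a_j\text{ is good}\}$. In a quiet cycle $C_{j+1}=1-s_j$, and always $C_{j+1}\le N$. Since $c<\Phi$, the expected collision cost is at most $c(1-s_j)+3N\lambda\Phi$. Therefore
$$\mathbb E[W_{a_{j+1}}-cC_{j+1}\mid\mathcal F_j]\ge Q_{a_j}+\delta(1-s_j)-5N\lambda\Phi-\varepsilon_j,\tag{2}$$
where $\varepsilon_j$ equals $3N\Phi$ in case 2, $\Phi$ in case 4, and zero otherwise. For $j>n$, Lemma A.1(a) gives $\mathbb E[\varepsilon_j\mid\mathcal F_n]\le9N\lambda\Phi$. The term $\varepsilon_n$ is the last term in the statement.

Finally, $x_{a_{j+1}}\ge W_{a_{j+1}}-\beta Q_{a_{j+1}}+\delta s_{j+1}$. Combine this with (2), multiply by $\beta^{j-n}$, and sum over $j\ge n$. The $Q$ terms telescope to $Q_N=0$. Since $s_n=0$,
$$\sum_{j\ge n}\beta^{j-n}(1-s_j+s_{j+1})\ge\frac1{1-\beta},$$
and the claim follows. $\blacksquare$

**Proof of Proposition 1.** In a property-rights equilibrium, OCG $N$ earns $u_N/(1-\beta)$. By Lemma A.3 with $n=0$, the raiding rule improves on this by at least $(\delta-14N\lambda\Phi)/(1-\beta)>0$. $\blacksquare$

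**Proof of Proposition 3.** The claim is trivial unless $(1-32N\lambda)\Phi>c$, so assume this. Let $g=\delta-14N\lambda\Phi\in(0,\Phi)$, and fix an equilibrium and a time $t$.

For an OCG $i$ and $n\ge0$, let $E_{i,n}=\{\tau_n\le t,\ a_n=N\}$. This event is known to $i$, so $i$ can switch to the raiding rule after trip $n$ when it occurs. The switch cannot be profitable. Dropping the equilibrium collision costs and applying Lemma A.3 gives
$$\mathbb E\Big[\mathbf 1_{E_{i,n}}\sum_{j>n}\beta^{j-n-1}x_{a_j}\Big]\ge\frac{g\Pr(E_{i,n})}{1-\beta}-\Phi\Pr(E_{i,n},\ \text{trip $n$ is not full}).\tag{3}$$
We sum (3) over $i$ and $n$.

On the right, $\sum\Pr(E_{i,n})$ is at least the expected number of departures from area $N$ by time $t$. This is at least $(1-\lambda)t$, because at every time the city is full with probability at least $1-\lambda$. By independence of the clocks, each OCG makes trips that are not full at expected rate at most $\frac\eta{1+\eta}\lambda\le\lambda$. The right sides therefore sum to at least
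$$\frac{g(1-\lambda)t}{1-\beta}-N\lambda\Phi t\ \ge\ \frac{(\delta-16N\lambda\Phi)\,t}{1-\beta}.$$

On the left, divide each OCG's trips ending in area $N$ into maximal runs of consecutive trips. An infinite run contributes zero. If trip $J$ is the first after a finite run, a trip $n$ of that run contributes at most $x_1\beta^{J-n-1}/(1-\beta)$. The whole run thus contributes at most $x_1/(1-\beta)^2$. Between two of its runs, an OCG gives up the title to area $N$ in an exchange. Hence at most $X(t)+N$ runs begin by time $t$, and
$$\mathbb EX(t)+N\ge\frac{(1-\beta)(\delta-16N\lambda\Phi)}{x_1}\,t.$$

By Lemma A.2 and $\eta>32N^2$,
$$\mathbb EK(t)\ge\frac{\eta-1}{2+N/(\eta-1)}\,\mathbb EX(t)\ge\frac{2\eta}5\,\mathbb EX(t).$$
Since $2(\delta-16N\lambda\Phi)=(1-32N\lambda)\Phi-c$, the result follows. $\blacksquare$

### A.4 The constructions

**Proof of Proposition 2(a).** The hypothesis implies $\lambda<1/8$. Until the first exchange, every OCG goes straight to its titled area. The OCG that initiates the first exchange becomes the *usurper*. From then on, an OCG whose title is worse than the usurper's visits the usurper's titled area first and its own second. Every other OCG goes straight to its titled area. Under this profile, each OCG $i$ visits only area $i$.

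Suppose that $i$ alone deviates. Only $i$ can become the usurper, and only $i$ can displace a rival. Every exchange initiated by a rival worsens the title of $i$. Put
$$\Gamma=\mathbb E\sum_{n\ge1}\beta^{n-1}C_n,\qquad T_k=\mathbb E\sum_{n\ge1}\beta^{n-1}\mathbf 1\{a_n\le k\}.$$
The gain from deviating is at most $\sum_{k<i}d_kT_k-c\Gamma$. It therefore suffices to prove
$$T_k\le\frac{\Gamma}{(1-8\lambda)D_k}\qquad\text{for }k<i.\tag{4}$$

Fix $k<i$, and suppose $i$ makes a seizure on trip $n$. Call trip $j\ge n$ *live* for this seizure if both of the following hold:

- $i$ makes no seizure on trips $n+1,\dots,j$;
- $a_j\le k$, or some rival is displaced just after trip $j$.

If $i$ holds a title outside the top $k$ and no rival is displaced, this remains so until its next seizure. Thus a trip that is not live is never followed by a live one. For the same reason, and because $a_0=i>k$, every trip ending in the top $k$ is live for the most recent seizure.

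Suppose trip $j$ is live and full. No rival is then displaced, so $a_j\le k$. On each event $G'_m$ with $m>k$, the rival from area $m$ takes the area of $i$, and trip $j+1$ is not live. By Lemma A.1(b), these events have total probability $p=(N-k)q$.

Let $M=1/\big(1-\beta+\beta p(1-3\lambda)\big)$. Define $\Psi_j$ to be $M$ if trip $j$ is live and full, $(1+p)M$ if it is live and not full, and zero otherwise. By Lemma A.1(a), on a live and full trip,
$$1+\beta\,\mathbb E[\Psi_{j+1}\mid\mathcal F_j]\le1+\beta M(1-p+3\lambda p)=M.$$
On any other live trip,
$$1+\beta\,\mathbb E[\Psi_{j+1}\mid\mathcal F_j]\le1+\beta M(1+3\lambda p)=(1+\beta p)M\le(1+p)M.$$
Iterating, the expected number of live trips, discounted to trip $n$, is at most $(1+p)M$.

Since $p\le\lambda$ and $p(1-3\lambda)\ge(1-6\lambda)(N-k)/\eta$,
$$(1+p)M\le\frac{(1+\lambda)\eta}{(1-6\lambda)D_k}.$$
By Lemma A.2(a), the expected discounted number of seizures by $i$ is at most $\Gamma/(\eta-1)$. Multiplying the two bounds and using
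$$\frac{(1-1/\eta)(1-6\lambda)}{1+\lambda}\ge(1-\lambda)^2(1-6\lambda)\ge1-8\lambda$$
proves (4). $\blacksquare$

**Proof of Proposition 2(b).** Let each OCG always visit its initial area first, followed by the others from best to worst. A lone deviator $i$ earns revenue $u_i$ on every trip before its first seizure. If that seizure occurs on trip $n$, its total gain in revenue is at most $\beta^{n-1}x_1/(1-\beta)$. With $\Gamma$ as above, Lemma A.2(a) bounds its net gain by
$$\Big(\frac{x_1}{(1-\beta)(\eta-1)}-c\Big)\Gamma\le0.\qquad\blacksquare$$

### A.5 Comparative statics and low frequencies

**Proof of Corollary 1.** Proposition 2(b) gives the upper bound. For $0<\theta<1$, take $\eta=\theta\overline\eta/(1-\beta)$. Then $\Phi/c\ge\overline\eta/(\theta\overline\eta+N)$, which tends to $1/\theta$, while $32N^2/\eta\to0$. Proposition 1 gives $\eta^*\ge\theta\overline\eta/(1-\beta)$ for all large $\overline\eta$. $\blacksquare$

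**Proof of Corollary 2.** For $\eta\ge N$ we have $D_k\ge N-k$, so $\Phi\le H$. The first claim follows from Proposition 2(a).

Now let $H>c$. At $\eta=r/(1-\beta)$, we have $\Phi\to\sum_kd_k/(r+N-k)$ as $\beta\to1$. For $0<r<\rho$ this limit exceeds $c$, and Proposition 1 applies for $\beta$ near 1. For $r>\rho$ it is below $c$. Since $\Phi$ decreases in $\eta$, Proposition 2(a) then applies under public information to all $\eta\ge r/(1-\beta)$, for $\beta$ near 1. The upper bound $\overline\eta$ follows from Proposition 2(b). $\blacksquare$

**Proof of Proposition 4.** Since $k(N-k)/N\le N/4\le(N-1)/2$, we have $\bar u-u_N=\sum_kkd_k/N\le(N-1)H/2$. Hence $H>c$.

For $\eta\le r/(1-\beta)$, we have $\Phi\ge\sum_kd_k/(r+N-k)>c$. Proposition 1 therefore covers $\eta_1\le\eta\le r/(1-\beta)$, for some $\eta_1$ independent of $\beta$.

For $\eta\le\eta_1$, let OCG $N$ deviate by always searching in the order $1,\dots,N$. A trip ending in area $a$ then pays $f(a)=u_a-c(a-1)$, which decreases in $a$.

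*Step 1: the worst case is that all rivals use this order too.* Fix $k$. Compare a city with arbitrary rivals to a starred city in which all use this order. Give the two cities the same clock for the deviator and the same process for the number of rivals in the city. At each rival departure, rank the rivals present by area and remove the same uniformly chosen rank in both cities. At each rival arrival, choose the arriving rival uniformly from those on their turfs. Each city then has the correct law.

Let $b,b^*$ count the rivals in the top $k$, and let $z,z^*$ indicate whether the deviator is there. Initially $b\le b^*$ and $z\ge z^*$, and every event preserves these inequalities:

- Departures preserve them by construction.
- A rival's arrival could break them only if $b=b^*$ and $b^*$ does not increase. Then $b^*+z^*=k$, so $b+z=k$ and $b$ cannot increase either.
- At the deviator's arrival, $z=\mathbf 1\{b<k\}\ge\mathbf 1\{b^*<k\}=z^*$.

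Thus $\Pr(a_n\le k)$ is smallest in the starred city for every $k$ and $n$, and so is $\mathbb Ef(a_n)$.

*Step 2: the long-run payoff in the starred city.* Its configuration is a finite Markov chain with one recurrent class, since the empty city can be reached from every state. In the stationary law, let $J$ count the occupied areas in the top $k$. By flow balance, trips end there at rate $\mathbb EJ$. At least $k-J$ OCGs are on their turfs, so this rate is at least $\eta\,\mathbb E(k-J)$. Hence $\mathbb EJ\ge k\eta/(1+\eta)$.

The total trip rate is $N\eta/(1+\eta)$. By symmetry, at least a fraction $k/N$ of each OCG's trips end in the top $k$. The long-run payoff per trip is therefore at least
$$\frac1N\sum_af(a)=\bar u-\frac{c(N-1)}2>u_N.$$

*Step 3: uniformity in $\eta$.* Observe the starred city just after the deviator's trips. From any state, with probability at least $\alpha=(1+N\eta_1)^{-N}/N$, everyone departs before anyone arrives and the deviator arrives first. This leads to one fixed state. The law at trip $n$ is thus within $(1-\alpha)^n$ of stationarity in total variation, for all $\eta\le\eta_1$.

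The deviator's payoff, multiplied by $1-\beta$, is therefore at least
$$\bar u-\frac{c(N-1)}2-\frac{(1-\beta)(f(1)-f(N))}{\alpha}.$$
This exceeds $u_N$ for $\beta$ close enough to 1, so the deviation is profitable. $\blacksquare$

## References

Campana, P., Giovannetti, A., Pin, P., and Rozzi, R. (2025). Criminal property rights suppress violence in urban drug markets: Theory and evidence from Merseyside, U.K. arXiv:2508.02561.

Castillo, J. C. and Kronick, D. (2020). The logic of violence in drug war. *American Political Science Review*, 114(3):874–887.

Chakraborti, A., Challet, D., Chatterjee, A., Marsili, M., Zhang, Y.-C., and Chakrabarti, B. K. (2015). Statistical mechanics of competitive resource allocation using agent-based models. *Physics Reports*, 552:1–25.

Dutta, P. K. (1995). A folk theorem for stochastic games. *Journal of Economic Theory*, 66(1):1–32.

Garfinkel, M. R. and Skaperdas, S. (2000). Conflict without misperceptions or incomplete information: How the future matters. *Journal of Conflict Resolution*, 44(6):793–807.

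Hafer, C. (2006). On the origins of property rights: Conflict and production in the state of nature. *Review of Economic Studies*, 73(1):119–143.

Hanaki, N., Kirman, A., and Marsili, M. (2011). Born under a lucky star? *Journal of Economic Behavior & Organization*, 77(3):382–392.

Hirshleifer, J. (1995). Anarchy and its breakdown. *Journal of Political Economy*, 103(1):26–52.

McBride, M. and Skaperdas, S. (2014). Conflict, settlement, and the shadow of the future. *Journal of Economic Behavior & Organization*, 105:75–89.

Pęski, M. and Wiseman, T. (2015). A folk theorem for stochastic games with infrequent state changes. *Theoretical Economics*, 10:131–173.

Skaperdas, S. and Syropoulos, C. (1996). Can the shadow of the future harm cooperation? *Journal of Economic Behavior & Organization*, 29(3):355–372.
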